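# Online Convex Reinforcement Learning without Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online concave utility reinforcement learning (CURL) with adversarial objectives, in an unknown episodic MDP with $S$ states, $A$ actions and horizon $N$. The learner never observes a transition: each episode reveals one state, at one random time step. The kernel is then not identifiable in general. We give a polynomial-time algorithm with regret $\mathrm{poly}(N,S,A)\cdot\tilde O(\sqrt T)$, with no assumption on the MDP. The same rate holds under bandit feedback, when an episode reveals only one state and one number. With full information, we also determine the minimax regret: it is $\tilde\Theta(SA\sqrt T)$ for a fixed horizon, and our upper and lower bounds differ by $\sqrt N$ and a logarithm in general. It follows that, without trajectories, convex RL is strictly harder than RL.

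## 1 Introduction

In episodic reinforcement learning (RL), a policy $\pi$ is run for $N$ steps in a Markov decision process (MDP) with kernel $p$. It induces state-action distributions $\mu^{\pi,p}=(\mu_n^{\pi,p})_{n\in[N]}$, and the goal is to minimize a linear function of them. CURL, or convex RL, allows any convex function (Hazan et al., 2019; Zahavy et al., 2021):
$$\min_\pi F(\mu^{\pi,p}).$$
This covers pure exploration, imitation and some mean-field control problems.

Marin Moreno et al. (2025) study the online version, where $p$ is unknown and the objective $F^t$ changes adversarially over $T$ episodes. They obtain $\tilde O(\sqrt T)$ regret with full information. When only the value $F^t(\mu^{\pi^t,p})$ is revealed, they obtain $\tilde O(T^{3/4})$, provided that $p$ is known or bounded away from zero.

Their learner also receives the complete path of an agent in every episode, although the objective depends only on marginals. When $\mu^{\pi,p}$ describes a population, such paths are often unavailable. Meter readings are anonymized, surveys sample new people at each date, and an assay may destroy the cell it measures. We ask whether paths are needed, and what it costs to lose them. Our learner receives a *snapshot*: a random step $n$ and one state drawn from the state distribution at that step.

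**Contribution 1.** With full information on the objectives, we give a polynomial-time algorithm with $\tilde O(\sqrt T)$ regret from snapshots (Thm. 3.2). The bound is polynomial in $N,S,A$. It needs no reachability, mixing or identifiability condition.

**Contribution 2.** We keep this rate, in polynomial time, under bandit feedback (Thm. 4.1). A trajectory contains a snapshot, so this also improves the $T^{3/4}$ rate of Marin Moreno et al. and removes their assumptions on $p$.

**Contribution 3.** We determine the minimax full-information regret up to $\sqrt N$ and a logarithm (Thms. 5.2 and 5.3). The algorithm attaining this rate is not efficient.

*Table 1: Regret for $1$-Lipschitz convex objectives and unknown $p$, ignoring logarithms.*

| Result | Observes | Objective | Regret | Poly. time | Condition on $p$ |
|---|---|---|---|---|---|
| Marin Moreno et al. | trajectory | full | $N^3S^{3/2}\sqrt{AT}$ | yes | none |
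| Marin Moreno et al. | trajectory | bandit | $\mathrm{poly}\cdot T^{3/4}/\sqrt\varepsilon$ | yes | $p\ge\varepsilon$ |
| Thm. 3.2 | one state | full | $N^{9/2}S^2A^{3/2}\sqrt T$ | yes | none |
| Thm. 4.1 | one state | bandit | $\mathrm{poly}\cdot\sqrt T$ | yes | none |
| Thm. 5.2 | one state | full | $N^{5/2}SA\sqrt T$ | no | none |
| Thm. 5.3 | one state | full | $\Omega(N^2SA\sqrt T)$ | – | – |

### 1.1 Related Work

**CURL.** Online guarantees for convex criteria appear in Rosenberg and Mansour (2019) and Marin Moreno et al. (2024, 2025). Lin et al. (2026) treat a fixed utility with linear function approximation. All of them learn from observed transitions.

**RL approaches.** For adversarial linear losses, the optimal rate with trajectories is $\sqrt{SAT}$ up to horizon and logarithmic factors (Kulkarni et al., 2026; Li and Tsuchiya, 2026). *Aggregate feedback* (Cohen et al., 2021; Liu et al., 2026) hides the individual losses but shows the trajectory.

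Average Bellman errors of $Q$-functions depend only on marginals. Elimination in the style of OLIVE (Jiang et al., 2017) could therefore be run on snapshots for a fixed linear loss, as could the general method of Foster et al. (2021). Neither provides an efficient algorithm here, and OLIVE is NP-hard even in tabular MDPs (Dann et al., 2018).

**Hidden dynamics.** Estimating an uncontrolled Markov chain from aggregate data is a classical problem, studied under identifiability conditions (Lee et al., 1970; Bernstein and Sheldon, 2016). The closest online problem is convex optimization through an unknown linear map (Plevrakis and Hazan, 2020; Cassel et al., 2022). From Cassel et al. we take the use of phases with experts over linear bonuses. In that problem the learner sets the input of the map. Here there are $N$ maps in series, and each input is the unobserved output of the previous one. To our knowledge, regret from snapshots has not been studied before.

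## 2 Problem Formulation

### 2.1 Setting

Let $\mathcal X$ and $\mathcal A$ be the state and action sets, and let $d=SA$. Let $\mathcal P$ be the set of column-stochastic $S\times d$ matrices. A kernel is a sequence $q=(q_n)_{n\in[N]}\in\mathcal P^N$. Policies are Markov and may be randomized. For $r\in\Delta_{\mathcal X}$, write $(r\otimes\pi_n)(x,a)=r(x)\pi_n(a|x)$. Starting from $\mu_0^{\pi,q}=\mu_0$, define
$$\rho_n^{\pi,q}=q_n\mu_{n-1}^{\pi,q},\qquad \mu_n^{\pi,q}=\rho_n^{\pi,q}\otimes\pi_n .$$
We may assume $\mu_0$ is known, since an unknown initial law can be absorbed into $p_1$. The set $\mathcal M^q$ of all $\mu^{\pi,q}$ is the usual flow polytope. A point $\nu\in\mathcal M^q$ is induced by $\pi_n(a|x)\propto\nu_n(x,a)$.

The objectives $F^1,\dots,F^T$ are fixed in advance. They are convex on $(\Delta_{\mathcal X\times\mathcal A})^N$ and $L$-Lipschitz for $\|\mu\|_1=\sum_{n=1}^N\|\mu_n\|_1$. In episode $t$ the learner picks $\pi^t$. We write $\mu^t=\mu^{\pi^t,p}$ and $\rho^t=\rho^{\pi^t,p}$. The learner then sees the snapshot
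$$n_t\sim\mathrm{Unif}[N],\qquad x_t\sim\rho^t_{n_t},$$
and one of two kinds of feedback.

- *Full information:* it can evaluate $F^t$ and a subgradient with entries in $[-L,L]$.
- *Bandit:* $F^t$ takes values in $[0,N]$, and the learner sees $Y_t\in[0,N]$, whose mean given the past and $\pi^t$ is $F^t(\mu^t)$.

The regret against a policy $\pi$ is
$$R_T(\pi)=\sum_{t=1}^T\big(F^t(\mu^t)-F^t(\mu^{\pi,p})\big).$$

Throughout, $T\ge2$, $\delta\in(0,1)$ and $\iota=\log(8NSAT/\delta)$. The symbols $c,C,C_0,C_1$ are universal constants, and $\tilde O$ hides powers of $\iota$. Polynomial time means randomized time polynomial in $N,S,A,T,\iota$, with real arithmetic and convex quadratic programming as primitives.

### 2.2 Preliminary Results

The first lemma is the usual simulation bound (Marin Moreno et al., 2025, Lem. B.1), with the sum over state-action pairs kept inside the norm.

**Lemma 2.1.** *For any policy $\pi$, kernels $q,q'$ and $m\in[N]$,*
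$$\|\mu_m^{\pi,q}-\mu_m^{\pi,q'}\|_1\le\sum_{n=1}^m\|(q_n-q'_n)\mu_{n-1}^{\pi,q}\|_1 .$$

*Proof.* The left side equals $\|(q_m-q'_m)\mu^{\pi,q}_{m-1}+q'_m(\mu^{\pi,q}_{m-1}-\mu^{\pi,q'}_{m-1})\|_1$. The matrix $q'_m$ does not increase the $\ell_1$ norm, so the claim follows by induction. ∎

**Lemma 2.2** (Abbasi-Yadkori et al., 2011, Lem. 11). *Let $y^t\in\mathbb R^d$ be probability vectors, $\lambda\ge1$ and $\Lambda^t=\lambda I+\sum_{s<t}y^s(y^s)^\top$. Then*
$$\sum_{t=1}^T\|y^t\|^2_{(\Lambda^t)^{-1}}\le2\log\frac{\det\Lambda^{T+1}}{\det\Lambda^1}\le2d\log(1+T).$$

**Learning the model.** We forecast the marginals with one universal portfolio (Cover, 1991) per step. Each portfolio takes the previous step's forecast as its input. Let $m_n^t$ be the mean of the density on $\mathcal P$ proportional to
$$q\mapsto\prod_{s<t:\,n_s=n}(q\,z^s_{n-1})(x_s).$$
Let $\hat m_n^t\in\mathcal P$ approximate it entrywise within $1/(ST)$, and set
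$$\bar p_n^t=\Big(1-\frac1T\Big)\hat m_n^t+\frac1{ST},\qquad z^t=\mu^{\pi^t,\bar p^t}. \tag{1}$$
The density is log-concave. Averaging samples therefore gives all the $\hat m_n^t$ in polynomial time, with total failure probability at most $\delta$ (Kalai and Vempala, 2002; Lovász and Vempala, 2007).

**Lemma 2.3.** *Let $\beta^2=C_0N^2Sd\,\iota^2$, with $C_0\geq1$ large enough. For any learner, with probability at least $1-2\delta$,*
$$\sum_{t=1}^T\|z_n^t-\mu_n^t\|_1^2\le\beta^2\qquad\text{for all }0\le n\le N .$$

The proof is in App. A. The portfolio bound and the data-processing inequality for the Kullback–Leibler (KL) divergence both have leading constant one. Errors therefore add across steps instead of multiplying.

## 3 Exploration Bonus from Snapshots

### 3.1 Limitations of previous approaches

Count-based methods control $\sum_{x,a}\mu_{n-1}(x,a)\|\hat p_n(\cdot|x,a)-p_n(\cdot|x,a)\|_1$. This is impossible from snapshots. Let the first state be uniform on two states, and let $p_2$ either keep or swap the state, regardless of the action. The two MDPs have the same marginals under every policy, yet their corresponding columns are at distance $2$.

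By Lem. 2.1, it is enough to control $(\hat p_n-p_n)\mu_{n-1}$. Two difficulties remain.

First, this is a regression with unobserved inputs. In the standard ridge analysis, estimated inputs inflate the error by a factor of order $\sqrt d$ at each step, which is exponential in $N$. Lem. 2.3 avoids this.

Second, the natural bonus is now a norm of $\mu$, and subtracting it makes the objective nonconvex. We use a few random linear bonuses instead, as in Thompson sampling (Agrawal and Goyal, 2013) and its multi-sample version (Ishfaq et al., 2021).

### 3.2 CURL with full-information feedback

For $0\le n<N$, let
$$\Lambda_n^t=\frac{\beta^2}{d}I+\sum_{s<t}z_n^s(z_n^s)^\top .$$
The algorithm works in phases. When a phase starts at episode $t$, it freezes $\Lambda_n=\Lambda_n^t$ and fits a kernel to its own past forecasts:
$$\hat p_n\in\arg\min_{q\in\mathcal P}\sum_{s<t}\|(q-\bar p_n^s)z^s_{n-1}\|_1^2 . \tag{2}$$
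This convex quadratic program is an online-to-confidence-set conversion (Abbasi-Yadkori et al., 2012).

Next, set
$$K=\lceil7\iota\rceil,\qquad\sigma=5LN^{3/2}\beta,\qquad G=5LN^{3/2}\sqrt{2d\log(800Nd)} .$$
Draw independent vectors $b_n^k\sim\mathcal N(0,\sigma^2\Lambda_n^{-1})$ for $k\in[K]$ and $0\le n<N$. Replace $b^k$ by zero unless
$$\|b_n^k\|_\infty\le G\quad\text{and}\quad\|b_n^k\|_{\Lambda_n}\le G\beta\qquad\text{for all }n. \tag{3}$$
This defines $K$ convex losses on the known polytope $\mathcal M^{\hat p}$:
$$g_k^t(\nu)=F^t(\nu)-\langle b^k,\nu\rangle,\qquad\text{where }\langle b^k,\nu\rangle=\sum_{n=0}^{N-1}\langle b_n^k,\nu_n\rangle\text{ and }\nu_0=\mu_0 .$$
They are handled by an *inner learner*, which depends on the type of feedback.

**Algorithm 1 (Snapshot O-CURL).** For $t=1,\dots,T$:

1. If $t=1$ or $\det\Lambda_n^t>2\det\Lambda_n$ for some $n$, start a phase. Reset all $\Lambda_n$, solve (2), draw the bonuses and restart the inner learner.
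2. Get weights $\alpha^t\in\Delta_{[K]}$ and points $\nu^{t,1},\dots,\nu^{t,K}\in\mathcal M^{\hat p}$ from the inner learner.
3. Draw $k_t\sim\alpha^t$, set $\nu^t=\nu^{t,k_t}$, and play a policy $\pi^t$ with $\mu^{\pi^t,\hat p}=\nu^t$.
4. Compute $z^t$ by (1). Observe the snapshot and the feedback, and update the inner learner.

Define the inner regret as
$$R_T^{\rm in}=\sum_{\text{phases }I}\ \max_{k\in[K],\,\nu\in\mathcal M^{\hat p}}\ \sum_{t\in I}\Big(\sum_j\alpha_j^tg_j^t(\nu^{t,j})-g_k^t(\nu)\Big),$$
and let $V=50L^2N^4\beta^2\big(1+4d\log(1+T)\big)$.

**Proposition 3.1.** *For any inner learner and any policy $\pi$, Alg. 1 has $O(Nd\iota)$ phases. With probability at least $1-4\delta$,*
$$R_T(\pi)\le R_T^{\rm in}+\tilde O\big(LN^{9/2}S^2A^{3/2}\sqrt T\big)\qquad\text{and}\qquad\sum_{t=1}^T\big(F^t(\mu^t)-F^t(\nu^t)\big)^2\le V .$$

With full information, we run projected online gradient descent on $g_k^t$ for each $k$, and choose $\alpha^t$ by exponential weights on the losses $g_k^t(\nu^{t,k})$.

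**Theorem 3.2.** *With this inner learner, Alg. 1 runs in polynomial time. For every MDP and every policy $\pi$, with probability at least $1-4\delta$,*
$$R_T(\pi)=\tilde O\big(LN^{9/2}S^2A^{3/2}\sqrt T\big).$$

Both results are proved in App. B.

## 4 Bandit Feedback

We use the following result as a black box.

**Fact** (Fokkema et al., 2024, Thm. 1). *Consider $T$ convex losses with values in $[0,1]$ on a convex body in $\mathbb R^D$, fixed in advance. The loss of the chosen point is observed with noise $\varepsilon_t$, which conditionally has mean zero and satisfies $\mathbb E\,e^{\varepsilon_t^2}\le2$. There is an algorithm with regret at most $D^{7/2}\sqrt T\,\mathrm{polylog}(T,D,1/\delta')$ with probability at least $1-\delta'$. It runs in polynomial time given a membership oracle.*

**Main challenges.** The inner learner must choose both $k$ and $\nu$. We make this a single convex problem on the polytope
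$$\mathcal K=\big\{(\alpha_k,\alpha_k\nu^k)_{k\in[K]}:\alpha\in\Delta_{[K]},\ \nu^k\in\mathcal M^{\hat p}\big\},$$
viewed inside its affine hull. The function $f^t=\sum_k\alpha_kg_k^t(\nu^k)$ is a sum of perspective functions, so it is convex on $\mathcal K$.

The feedback is also biased, since $Y_t$ has mean $F^t(\mu^t)$ rather than $F^t(\nu^t)$. By Prop. 3.1, however, the squared biases sum to at most $V$, which is polylogarithmic in $T$. Gaussian noise of variance $V$ therefore hides the whole sequence of biases. This is the principle of the Gaussian mechanism in differential privacy (Mironov, 2017).

In each phase we run the algorithm of the Fact on $\mathcal K$, with horizon $T$ and $\delta'=\delta^2/(3T^2)$. We send it $\tfrac12+o_t/U$, where
$$o_t=Y_t-\langle b^{k_t},\nu^t\rangle+\zeta_t,\qquad\zeta_t\sim\mathcal N(0,V),\qquad U=C(N+NG+\sqrt V). \tag{4}$$

**Theorem 4.1.** *With this inner learner, Alg. 1 uses only snapshots and bandit feedback, and runs in polynomial time. For every MDP and every policy $\pi$, with probability at least $1-5\delta$,*
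$$R_T(\pi)=\tilde O\big((1+L)N^{15/2}S^6A^{11/2}\sqrt T\big).$$

The proof is in App. C. Any improvement of the Fact lowers these exponents; see Bakhtiari et al. (2026) for recent progress on the dimension dependence.

## 5 Minimax Regret

### 5.1 Upper bound by calibrated forecasts

The radius $\beta^2$ pays for all $Sd$ entries of a transition matrix. To reach the optimal rate we need a squared radius of order $d$. We get it by making the forecast errors nearly uncorrelated with the forecasts, as in regression calibration (Carroll et al., 2006). The tool is defensive forecasting (Vovk et al., 2005), in the following form.

A *test* is a map $h(\pi,r)\in[-1,1]^{N\times S}$ that is continuous in $r\in(\Delta_{\mathcal X})^N$.

**Lemma 5.1.** *Take finitely many tests, with positive weights $\omega_h$ summing to one. One can choose $r^t\in(\Delta_{\mathcal X})^N$, after $\pi^t$ and before the snapshot, so that the following holds with probability at least $1-\delta$. For all $h$ and $t$, with $h^s=h(\pi^s,r^s)$,*
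$$\sum_{s\le t}\sum_{n=1}^N\Big(\langle h_n^s,\rho_n^s-r_n^s\rangle-\tfrac14\|h_n^s\|_\infty^2\Big)\le32N\log\frac1{\omega_h^2\delta}.$$

We use two families of tests, one for calibration and one for accuracy. Only the first, smaller family affects the confidence radius. We then run exponential weights on the occupancy measures that remain plausible. The algorithm and the proofs are in App. D.

**Theorem 5.2.** *With snapshots and full information, there is an algorithm such that, for every MDP and every policy $\pi$, with probability at least $1-2\delta$,*
$$R_T(\pi)\le C\,LN^{5/2}SA\sqrt T\,\iota .$$
*This holds even if the objectives are Lipschitz but not convex.*

### 5.2 Lower bound

**Theorem 5.3.** *Let $N,S,A\ge2$ and $T\ge N^2S^2A^4$. There is a convex $L$-Lipschitz objective $F$ with the following property. When $F^t=F$ for all $t$, every learner suffers*
$$\max_\pi\mathbb E\,R_T(\pi)\ge c\,LN^2SA\sqrt T$$
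*in some MDP, even if it knows $F$ and chooses the steps $n_t$. For $A=2$, $F$ can be taken linear.*

**Proposition 5.4.** *For $N=2$ and a fixed, known linear loss with entries in $[-L,L]$, expected regret $O(LS\sqrt{AT\log A})$ is achievable from snapshots.*

Both are proved in App. E. They have two consequences. For ordinary RL with two actions, losing trajectories changes the optimal dependence on the number of states from $\sqrt S$ to $S$. With many actions, convex objectives are harder than linear ones by a factor of at least order $\sqrt{A/\log A}$, already at $N=2$.

We do not know whether $N^2$ or $N^{5/2}$ is the right horizon dependence, nor whether the rate $SA\sqrt T$ is attainable in polynomial time.

## Impact Statement

These results are theoretical. They may reduce the need to track individuals when steering a population, but they are not a formal privacy guarantee.

## A Proof of Lem. 2.3

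Define
$$\tilde p_n=\Big(1-\frac1T\Big)p_n+\frac1{ST},\qquad\bar\rho_n^t=\bar p_n^tz_{n-1}^t,\qquad\tilde\rho_n^t=\tilde p_nz_{n-1}^t .$$
All entries of $\bar\rho_n^t$ and $\tilde\rho_n^t$ are at least $e^{-B}$, where $B=\log(ST)$.

**Step 1: portfolio bound.** Fix $n$, and let $\mathcal L(q)=\prod_{t:n_t=n}(qz_{n-1}^t)(x_t)$. Bayes' rule telescopes to
$$\prod_{t:n_t=n}(m_n^tz_{n-1}^t)(x_t)=\int\mathcal L(q)\,dq,$$
where $dq$ is the uniform probability on $\mathcal P$. We bound the integral as in Blum and Kalai (1999). The set $(1-\frac1T)\tilde p_n+\frac1T\mathcal P$ has mass at least $T^{-Sd}$. On this set, $\mathcal L\ge(1-\frac1T)^T\mathcal L(\tilde p_n)\ge\mathcal L(\tilde p_n)/4$.

When the sampler succeeds, $\bar p_n^t\ge(1-\frac1T)m_n^t$ entrywise, which costs another factor of at most $4$. Hence
$$\sum_{t:n_t=n}\log\frac{\tilde\rho_n^t(x_t)}{\bar\rho_n^t(x_t)}\le R:=Sd\log T+3 . \tag{5}$$

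**Step 2: chaining the steps.** Let $D_n^t=\mathrm{KL}(\rho_n^t\|\bar\rho_n^t)$, $D_0^t=0$ and $\tilde D_n^t=\mathrm{KL}(\rho_n^t\|\tilde\rho_n^t)$. Since $\mu^t$ and $z^t$ use the same policy, $D_n^t=\mathrm{KL}(\mu_n^t\|z_n^t)$. Data processing gives
$$\tilde D_n^t\le\mathrm{KL}(p_n\mu_{n-1}^t\,\|\,p_nz_{n-1}^t)+\frac2T\le D_{n-1}^t+\frac2T . \tag{6}$$
Fix $m\in[N]$, and let
$$X_t=\mathbf 1\{n_t\le m\}\log\frac{\tilde\rho_{n_t}^t(x_t)}{\bar\rho_{n_t}^t(x_t)} .$$
Then $|X_t|\le B$, and $\sum_tX_t\le NR$ by (5). Let $\mathbb E_t$ condition on everything before snapshot $t$. By (6),
$$\mathbb E_tX_t=\frac1N\sum_{n\le m}(D_n^t-\tilde D_n^t)\ge\frac{D_m^t}N-\frac2T .$$

**Step 3: concentration.** For $s\le B$ we have $s^2\le(2+B)(e^{-s}-1+s)$. For $s\le0$ this follows from the Taylor series. For $s\ge0$ it follows from $(2+s)e^{-s}\ge2-s$. Taking expectations shows that, whenever $\rho'\ge e^{-B}$,
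$$\mathbb E_\rho\log^2(\rho/\rho')\le(2+B)\,\mathrm{KL}(\rho\|\rho').$$

Let $D^*=\max_n\sum_tD_n^t$. Writing $\log(\tilde\rho/\bar\rho)=\log(\rho/\bar\rho)-\log(\rho/\tilde\rho)$ and using (6), we get
$$\sum_t\mathbb E_tX_t^2\le4(2+B)(D^*+1).$$

Take $\eta=1/(8N(2+B))$. Since $|\eta X_t|\le1$, we have $\mathbb E_te^{-\eta X_t}\le\exp(-\eta\mathbb E_tX_t+\eta^2\mathbb E_tX_t^2)$. By Markov's inequality and a union bound, with probability at least $1-\delta$, for all $m$,
$$\sum_t\mathbb E_tX_t\le\sum_tX_t+\eta\sum_t\mathbb E_tX_t^2+\frac{\log(N/\delta)}\eta .$$
For the index $m$ attaining $D^*$, this gives
$$\frac{D^*}N-2\le NR+\frac{D^*+1}{2N}+8N(2+B)\log\frac N\delta .$$
So $D^*=O(N^2Sd\,\iota^2)$, and Pinsker's inequality concludes. ∎

## B Full-information feedback

### B.1 Proof of Prop. 3.1

Each new phase doubles one of the $N$ determinants. By Lem. 2.2 there are at most $1+Nd\log_2(1+T)$ phases. The bounds below hold on the event of Lem. 2.3.

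**Step 1: model error.** For every $s$,
$$\|(p_n-\bar p_n^s)z_{n-1}^s\|_1\le\|z_{n-1}^s-\mu_{n-1}^s\|_1+\|\mu_n^s-z_n^s\|_1 .$$
The objective in (2) is therefore at most $4\beta^2$ at $p_n$, and so also at $\hat p_n$. For a phase starting at $t$, it follows that
$$\sum_{s<t}\|(\hat p_n-p_n)z_{n-1}^s\|_1^2\le16\beta^2 .$$
Take $v\in[-1,1]^S$ and $u=(\hat p_n-p_n)^\top v$. Then $\|u\|_\infty\le2$, so $\|u\|_{\Lambda_{n-1}}^2\le4\beta^2+16\beta^2$. Applying Cauchy–Schwarz and maximizing over $v$ gives
$$\|(\hat p_n-p_n)y\|_1\le5\beta\|y\|_{\Lambda_{n-1}^{-1}}\qquad\text{for all }y\in\mathbb R^d . \tag{7}$$

**Step 2: optimism.** Fix a phase, and let $\nu^*=\mu^{\pi,\hat p}$. By Lem. 2.1 and (7), for all $t$,
$$F^t(\nu^*)-F^t(\mu^{\pi,p})\le5LN\beta\sum_{n=0}^{N-1}\|\nu_n^*\|_{\Lambda_n^{-1}}\le s_*:=\sigma\Big(\sum_{n=0}^{N-1}\|\nu_n^*\|^2_{\Lambda_n^{-1}}\Big)^{1/2}.$$

Condition on the history before the bonuses are drawn. Before truncation, $\langle b^k,\nu^*\rangle\sim\mathcal N(0,s_*^2)$, so it is at least $s_*$ with probability above $0.158$.

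Each coordinate of $b_n^k$ has variance at most $\sigma^2d/\beta^2$. Each coordinate of $\Lambda_n^{1/2}b_n^k$ has variance $\sigma^2$. Gaussian tail bounds on these $2Nd$ coordinates show that (3) fails with probability at most $1/200$.

Thus each $k$ satisfies $\langle b^k,\nu^*\rangle\ge s_*$ independently with probability at least $0.15$. Since $0.85^K\le\delta/T$, outside an event of probability $\delta$ every phase has an index $k$ with
$$g_k^t(\nu^*)\le F^t(\mu^{\pi,p})\qquad\text{for all }t. \tag{8}$$

**Step 3: error of the played policy.** Let
$$w_t=\sum_{n=0}^{N-1}\Big(\beta\|z_n^t\|_{\Lambda_n^{-1}}+\|z_n^t-\mu_n^t\|_1\Big).$$
Apply Lem. 2.1 with $q=p$, write $\mu_n^t=z_n^t+(\mu_n^t-z_n^t)$, and use (7) on the first part. This gives $\|\mu_m^t-\nu_m^t\|_1\le5w_t$ for all $m$. Together with (3),
$$|F^t(\mu^t)-F^t(\nu^t)|\le5LNw_t,\qquad|\langle b^{k_t},\nu^t\rangle|\le Gw_t+5NGw_t . \tag{9}$$

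Within a phase, $\Lambda_n\preceq\Lambda_n^t$ and $\det\Lambda_n^t\le2\det\Lambda_n$, so $\Lambda_n^t\preceq2\Lambda_n$. Cauchy–Schwarz and Lems. 2.2 and 2.3 then give
$$\sum_tw_t^2\le2N^2\beta^2\big(1+4d\log(1+T)\big). \tag{10}$$
Eqs. (9) and (10) prove the second claim of the proposition.

**Step 4: conclusion.** Since $G\ge L$, (9) gives $F^t(\mu^t)\le g_{k_t}^t(\nu^t)+11NGw_t$. The variables $g_{k_t}^t(\nu^t)-\sum_j\alpha_j^tg_j^t(\nu^{t,j})$ are martingale differences bounded by $4NG$. By Azuma's inequality and (8), outside a further event of probability $\delta$,
$$R_T(\pi)\le R_T^{\rm in}+4NG\sqrt{2T\iota}+11NG\sum_tw_t .$$
By (10), the last two terms are $\tilde O(N^2G\beta\sqrt{dT})=\tilde O(LN^{9/2}S^2A^{3/2}\sqrt T)$. ∎

### B.2 Proof of Thm. 3.2

The polytope $\mathcal M^{\hat p}$ has Euclidean diameter at most $\sqrt{2N}$, and the subgradients of $g_k^t$ have norm at most $2G\sqrt{Nd}$. On a phase $I$, gradient descent with decreasing steps has regret $O(NG\sqrt{d|I|})$ (Zinkevich, 2003). Exponential weights with a decreasing rate adds $O(NG\sqrt{|I|\log K})$ (Cesa-Bianchi and Lugosi, 2006, Thm. 2.3).

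Summing over $O(Nd\iota)$ phases gives $R_T^{\rm in}=\tilde O(LN^3d^{3/2}\sqrt T)$. This is dominated by the other term in Prop. 3.1. The algorithm needs only linear algebra, convex quadratic programs and log-concave sampling. ∎

## C Proof of Thm. 4.1

Let $e_t=F^t(\mu^t)-F^t(\nu^t)$. Call *transcript* the sequence of all random draws of the learner and the environment, with $o_t$ recorded in place of $\zeta_t$. Let $\mathbb P$ be its law.

Define a second law $\mathbb Q$ with the same conditional distributions, except that
$$o_t\sim\mathcal N\big(Y_t-e_t-\langle b^{k_t},\nu^t\rangle,\ V\big).$$
This is well defined, because $e_t$ is determined by the transcript before $o_t$. The inner regret is the same function of the transcript under both laws.

**Step 1: regret under $\mathbb Q$.** Given the past and the query $(\alpha_k^t,\alpha_k^t\nu^{t,k})_k$, the mean of $o_t$ under $\mathbb Q$ is exactly the value of $f^t$ at the query. The noise is the sum of a term bounded by $N+2NG$ and an independent $\mathcal N(0,V)$ variable. For $C$ large enough in (4), the rescaled losses and noise satisfy the conditions of the Fact.

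Fix $t_0\le t_1$. Condition on the transcript up to the start of a phase at $t_0$, including its bonuses. The functions $f^t$ built from this model and these bonuses are then fixed.

Consider the $T$-round game with losses $f^{t_0},\dots,f^{t_1}$ followed by zeros. In this game the inner learner receives the actual messages while $t\le t_1$ and the phase lasts, and exact values afterwards. The Fact applies to this game. If the phase turns out to be $[t_0,t_1]$, its inner regret equals the regret of the game.

We have $\dim\mathcal K\le K(Nd+1)$ and $U=\tilde O((1+L)N^3\sqrt S\,d)$. A union bound over $(t_0,t_1)$ shows that, outside an event $E$ with $\mathbb Q(E)\le\delta^2/3$,
$$R_T^{\rm in}=\tilde O\big(Nd\cdot U\cdot(Nd)^{7/2}\sqrt T\big)=\tilde O\big((1+L)N^{15/2}S^6A^{11/2}\sqrt T\big).$$

**Step 2: change of measure.** Let $\zeta'_t=o_t-Y_t+e_t+\langle b^{k_t},\nu^t\rangle$, which is conditionally $\mathcal N(0,V)$ under $\mathbb Q$. Then
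$$\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\exp\Big(\sum_t\frac{2e_t\zeta'_t-2e_t^2}V\Big)\exp\Big(\sum_t\frac{e_t^2}V\Big).$$
The first factor is an exponential martingale with $\mathbb Q$-mean one. The second is at most $3$ on the event $E'=\{\sum_te_t^2\le V\}$. By Cauchy–Schwarz,
$$\mathbb P(E\cap E')\le\sqrt{3\,\mathbb Q(E)}\le\delta .$$
The event of Prop. 3.1 is contained in $E'$, so the regret bound follows. The polytope $\mathcal K$ has $O(KNd)$ explicit linear constraints, so the running time is polynomial. ∎

## D The minimax upper bound

### D.1 Proof of Lem. 5.1

Let $\eta=1/32$, and define
$$Z_h^t=h_{n_t}^t(x_t)-\langle h_{n_t}^t,r_{n_t}^t\rangle,\qquad W_h^t=\omega_h\prod_{s<t}(1+\eta Z_h^s).$$
The map $\Phi(r)=\sum_hW_h^t\,h(\pi^t,r)$ is continuous. By Brouwer's theorem, $r\mapsto\mathrm{Proj}(r+\Phi(r))$ has a fixed point in $(\Delta_{\mathcal X})^N$. Choose it as $r^t$.

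Then $\langle\Phi(r^t),r'-r^t\rangle\le0$ for all $r'$. Take $r'$ equal to $r^t$ with block $n_t$ replaced by the point mass at $x_t$. This gives $\sum_hW_h^tZ_h^t\le0$, whatever the snapshot. So $\sum_hW_h^t$ never increases, and
$$\prod_{s\le t}(1+\eta Z_h^s)\le1/\omega_h . \tag{11}$$

Let $a_s=\sum_n\big(\langle h_n^s,\rho_n^s-r_n^s\rangle-\frac14\|h_n^s\|_\infty^2\big)$. We have $|Z_h^s|\le2\|h_{n_s}^s\|_\infty$, and $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-\frac12$. Therefore
$$\mathbb E_s(1+\eta Z_h^s)^{-1}\le\exp(-\eta a_s/N).$$
By Ville's inequality, with probability at least $1-\omega_h\delta$, for all $t$,
$$\prod_{s\le t}\frac{\exp(\eta a_s/N)}{1+\eta Z_h^s}\le\frac1{\omega_h\delta}.$$
Multiply by (11), take logarithms, and apply a union bound over $h$. ∎

### D.2 Proof of Thm. 5.2

Write $y_n=r_n\otimes\pi_n$ and $y_0=\mu_0$. We apply Lem. 5.1 to two families of tests. Each family has total weight $\frac12$, spread uniformly. We work on the event of that lemma.

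**Step 1: calibration tests.** Take $n\in[N]$ and $m\in\{n-1,n\}$ with $m\ge1$. Take $u,w$ in the grid of mesh $1/T$ in $[-1,1]^d$. The corresponding test is
$$h_m(x)=\langle u,y_{n-1}\rangle\sum_a\pi_m(a|x)w(x,a),$$
with all other blocks zero. Here $\log(1/\omega_h)=O(d\iota)$.

Rounding $u$ and $w$ to the grid changes each summand by $O(1/T)$. So, with $\gamma=C_1Nd\iota$, for all $u,w\in[-1,1]^d$ and all $t$,
$$\sum_{s<t}\langle u,y_{n-1}^s\rangle\langle w,\mu_m^s-y_m^s\rangle\le\frac14\sum_{s<t}\langle u,y_{n-1}^s\rangle^2+\gamma . \tag{12}$$
This also holds for $m=0$, where the left side is zero.

**Step 2: accuracy tests.** For each kernel $q$ whose entries are multiples of $1/(NST)$, take the test
$$h_n=\tfrac12\epsilon_n\,\mathrm{clip}_{[-1,1]}\big(ST(\rho_n^{\pi,q}-r_n)\big),\qquad\epsilon_n=\|\rho_n^{\pi,q}-r_n\|_1 .$$
Here $\log(1/\omega_h)=O(NS d\iota)$.

One such $q$ has all its columns within $1/(NT)$ of those of $p$ in $\ell_1$. By Lem. 2.1, it satisfies $\|\rho_n^{\pi,q}-\rho_n^{\pi,p}\|_1\le1/T$. For this $q$,
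$$\langle h_n,\rho_n^{\pi,p}-r_n\rangle-\tfrac14\|h_n\|_\infty^2\ge\tfrac12\epsilon_n\Big(\epsilon_n-\frac2T\Big)-\frac{\epsilon_n^2}{16}\ge\frac7{16}\epsilon_n^2-\frac2T .$$
Lem. 5.1 therefore gives
$$\sum_{t,n}\|y_n^t-\mu_n^t\|_1^2\le CN^2Sd\,\iota . \tag{13}$$

**Step 3: confidence sets.** Let $\mathcal C^t$ be the set of kernels $q$ such that, for all $t'\le t$, $n\in[N]$, $u\in[-1,1]^d$ and $v\in[-1,1]^S$,
$$\Big|\sum_{s<t'}\langle u,y_{n-1}^s\rangle\langle v,r_n^s-q_ny_{n-1}^s\rangle\Big|\le\frac12\sum_{s<t'}\langle u,y_{n-1}^s\rangle^2+2\gamma . \tag{14}$$
These sets decrease with $t$, and $\mathcal C^t$ is known before episode $t$. We have the identity
$$r_n^s-p_ny_{n-1}^s=(r_n^s-\rho_n^s)+p_n(\mu_{n-1}^s-y_{n-1}^s).$$
Apply (12) to the first term with $w(x,a)=\mp v(x)$, and to the second with $w=\pm p_n^\top v$. This shows that $p\in\mathcal C^t$ for all $t$.

Now let $q\in\mathcal C^t$ and $u=\frac12(q_n-p_n)^\top v\in[-1,1]^d$. Subtracting the sums in (14) for $p$ and for $q$ gives
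$$2\sum_{s<t}\langle u,y_{n-1}^s\rangle^2\le\sum_{s<t}\langle u,y_{n-1}^s\rangle^2+4\gamma .$$
With $\Sigma_n^t=I+\sum_{s<t}y_n^s(y_n^s)^\top$, this gives $\|u\|^2_{\Sigma_{n-1}^t}\le d+4\gamma\le5\gamma$. Hence
$$\|(q_n-p_n)\mu_{n-1}^t\|_1\le2\sqrt{5\gamma}\,\|y_{n-1}^t\|_{(\Sigma_{n-1}^t)^{-1}}+2\|y_{n-1}^t-\mu_{n-1}^t\|_1 . \tag{15}$$

**Step 4: the algorithm.** Let $\mathcal E$ be a $1/T$-net of $(\Delta_{\mathcal X\times\mathcal A})^N$ in $\ell_1$, with $\log|\mathcal E|=O(Nd\iota)$. Let $\mathcal E^t$ consist of the points of $\mathcal E$ within $1/T$ of $\mathcal M^q$ for some $q\in\mathcal C^t$. In episode $t$:

1. Draw $\nu^t\in\mathcal E^t$ with probability proportional to $\exp(-\tau\sum_{s<t}F^s(\nu))$, where $\tau=\sqrt{\log|\mathcal E|/T}/(LN)$.
2. Choose a policy $\pi^t$ and a kernel $q^t\in\mathcal C^t$ with $\|\mu^{\pi^t,q^t}-\nu^t\|_1\le1/T$.
3. Compute $r^t$ by Lem. 5.1, and play $\pi^t$.

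If $\mathcal E^t$ is empty, which cannot happen on our event, use any policy.

**Step 5: regret.** The net point closest to $\mu^{\pi,p}$ lies in every $\mathcal E^t$. Deleting points only lowers the potential of exponential weights, and each $F^t$ has oscillation at most $2LN$. The standard potential argument and Azuma's inequality give, outside an event of probability $\delta$,
$$\sum_t\big(F^t(\nu^t)-F^t(\mu^{\pi,p})\big)\le CLN\sqrt{NdT\iota}.$$
By Lem. 2.1, (15), Lem. 2.2 and (13),
$$\begin{aligned}\sum_t\big(F^t(\mu^t)-F^t(\nu^t)\big)&\le L+LN\sum_{t,n}\|(q_n^t-p_n)\mu_{n-1}^t\|_1\\&\le CLN\Big(N\sqrt{\gamma dT\iota}+\sqrt{NT\cdot N^2Sd\iota}\Big).\end{aligned}$$
Since $S\le d$, the sum of the two bounds is $O(LN^{5/2}d\sqrt T\,\iota)$. Convexity was not used. ∎

## E Lower bound and separation

### E.1 Proof of Thm. 5.3

We apply Assouad's method. Set
$$H=\lfloor N/2\rfloor,\quad S_0=\lfloor S/2\rfloor,\quad A_0=\lfloor A/2\rfloor,\quad d_0=S_0A_0,\quad\epsilon=\frac{d_0}{8\sqrt T}\le\frac1{8N}.$$

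**Step 1: the MDPs.** States are pairs $(c,k)\in\{\pm1\}\times[S_0]$. Actions are pairs $(i,s)\in[A_0]\times\{\pm1\}$. A spare state is never reached, and a spare action duplicates another one.

At each step, the index $k$ is drawn uniformly and independently. The first bit $c_1$ is uniform. For a parameter $\theta\in\{\pm1\}^{[H]\times[S_0]\times[A_0]}$ and $n\le H$, the next bit has mean
$$\mathbb E[c_{n+1}\mid c_n,k,i,s]=(1-1/H)c_n+\epsilon\,s\,\theta_{n,k,i}.$$
The bit stays constant from step $H+1$ on. By induction, $|\mathbb Ec_n|\le H\epsilon\le\frac14$ under every policy.

**Step 2: the objective.** For $j=(n,k,i)$ with $n\le H$, let
$$\xi_j(\mu)=\sum_{c,s}s\,\mu_n\big((c,k),(i,s)\big).$$
Every feasible $\mu$ has $|\xi_j|\le1/S_0$. Define
$$F(\mu)=-L\sum_{n>H}\mathbb E_{\mu_n}[c]+L\sum_j\big(|\xi_j(\mu)|-1/d_0\big)_+ .$$
This function is convex and $L$-Lipschitz. If $A=2$, the second sum vanishes on feasible points and can be dropped.

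In the MDP with parameter $\theta$, the first term equals $-\sum_j\kappa_j\theta_j\xi_j$, where
$$\kappa_j=L(N-H)\,\epsilon\,(1-1/H)^{H-n}\in[\kappa,L/2],\qquad\kappa:=LN\epsilon/6 .$$
The policy that draws $i$ uniformly and plays $s=\theta_{n,k,i}$ has $\xi_j=\theta_j/d_0$. The one-episode regret against it is $\sum_j\varphi_j$, where
$$\begin{aligned}\varphi_j&=\kappa_j\Big(\frac1{d_0}-\theta_j\xi_j\Big)+L\Big(|\xi_j|-\frac1{d_0}\Big)_+\\&\ge\frac\kappa{d_0}\mathbf 1\{\theta_j\xi_j\le0\}+\frac L2\Big(|\xi_j|-\frac1{d_0}\Big)_+ .\end{aligned} \tag{16}$$
Let $R_j^\theta=\mathbb E_\theta\sum_t\varphi_j^t\ge0$ and $R_0=\kappa T/d_0=LN\sqrt T/48$.

**Step 3: information in a snapshot.** Let $\theta'$ be $\theta$ with coordinate $j=(n,k,i)$ flipped. Any policy has the same marginals up to step $n$ in both MDPs. In particular, $\xi_j$ is the same function of the policy in both.

By Lem. 2.1, the two state distributions are within $2\epsilon|\xi_j|$ in $\ell_1$ at every step. This distance equals $|m-m'|$, where $m,m'$ are the two means of the bit. The KL divergence of one snapshot is therefore at most
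$$\frac{(m-m')^2}{1-m'^2}\le6\epsilon^2\xi_j^2 .$$
By (16) and $|\xi_j|\le1/S_0$, we have $\xi_j^2\le2/d_0^2+4\varphi_j/(LS_0)$. If $R_j^\theta\le R_0$, the chain rule gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\frac{12\epsilon^2T}{d_0^2}+\frac{24\epsilon^2R_0}{LS_0}=\frac3{16}+\frac{NS_0A_0^2}{128\sqrt T}\le\frac12 .$$

**Step 4: conclusion.** In that case Pinsker's inequality bounds the total variation by $\frac12$, and (16) yields
$$R_j^\theta+R_j^{\theta'}\ge\frac\kappa{d_0}\sum_t\Big(\mathbb P_\theta(\theta_j\xi_j^t\le0)+\mathbb P_{\theta'}(\theta_j\xi_j^t\ge0)\Big)\ge\frac{R_0}2 .$$
The bound $R_j^\theta+R_j^{\theta'}\ge R_0/2$ is immediate if $R_j^\theta>R_0$. Average over $\theta$ and sum over the $Hd_0$ coordinates. Some $\theta$ then has expected regret at least $Hd_0R_0/4=\Omega(LN^2SA\sqrt T)$. ∎

### E.2 Proof of Prop. 5.4

Let the loss be $(\ell_1,\ell_2)$. At step 2, play an action attaining $v(x)=\min_a\ell_2(x,a)$. At step 1, play a deterministic rule $a_t(\cdot)$. Its loss is $\sum_xQ(x,a_t(x))$, where
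$$Q(x,a)=\rho_1(x)\big(\ell_1(x,a)+(p_2^\top v)(x,a)\big).$$
The snapshot gives an unbiased estimate of this loss in $[-2L,2L]$. It is $2\ell_1(x_t,a_t(x_t))$ if $n_t=1$, and $2v(x_t)$ if $n_t=2$.

For each $x$, let an independent copy of Exp3 (Auer et al., 2002) choose $a_t(x)$, and give every copy this estimate. Given the past and the other copies' choices, action $a$ has mean loss $Q(x,a)$ plus a term that does not depend on $a$. Hence
$$\mathbb E\sum_t\Big(Q(x,a_t(x))-\min_aQ(x,a)\Big)=O\big(L\sqrt{AT\log A}\big).$$
Summing over $x$ concludes. ∎
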